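\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,natbib}
\usepackage{enumerate}

\newcommand{\tE}{\mathbb{E}}
\newcommand{\tP}{\mathbb{P}}
\newcommand{\tVar}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\tb}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\cQ}{\mathcal{Q}}
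\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}

\title{Sharp Finite-Sample Risk of Subsampling for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression on a massive dataset is often replaced by a weighted fit to independently sampled rows. Chen and Zhang derived the mean squared error of this estimator in the limit where the data are fixed and the subsample size grows. We prove a finite-sample version that holds for every design, response and sampling distribution, with a relative error that does not involve the dimension. The main tool is a comparison of the subsampled ridge matrix with a single binomial variable. It gives an explicit bound on the expected excess loss, which is the exact worst case when the subsample size grows in proportion to the effective dimension. We then determine the minimax subsample size. For effective dimension $d$ and regularized condition number $\kappa\ge2$, an expected relative excess loss $\eps$ requires
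$(1+o(1))\,d\max\{1/\eps,\ \log\kappa+\log\min(\kappa,d)\}$
rows as $\eps\to0$ and $d\to\infty$. Ridge leverage score sampling attains this size, and no other choice of probabilities and subsample ridge parameter does better.
\end{abstract}

\section{Introduction}\label{int}
Suppose that a linear model $\by=\bX\bbeta+\boldsymbol{\epsilon}$ is to be fitted to observations $\{(\bx_i,y_i)\}_{i=1}^n$, where the $n\times p$ matrix $\bX$ has rows $\bx_i^\top$. For $\lambda>0$, ridge regression \citep{hoerl} minimizes
\[
L(\bbeta)=\|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2,
\]
and its solution is
\[
\hb=\bA^{-1}\bX^\top\by,\qquad \bA=\bX^\top\bX+\lambda\bI .
\]
The influence of row $i$ is measured by its ridge leverage score $h_{ii}=\bx_i^\top\bA^{-1}\bx_i$ \citep{alaoui}. The sum $d_\lambda=\sum_ih_{ii}$ is the effective dimension, and $1+\|\bX\|^2/\lambda$ is the regularized condition number. When the rows are too many to process, or the responses too costly to collect, one draws $r$ rows with probabilities $\{\pi_i\}$ and solves an inverse probability weighted problem with ridge parameter $\tl$.

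One line of research studies such estimators through limit theorems. For least squares, see \cite{ma15}, \cite{zhu} and \cite{ma20}. Our starting point is the work of \cite{chenzhang}, who found the asymptotic mean squared error for ridge regression and used it to choose $\{\pi_i\}$. Their main theorem fixes the data, lets $r\to\infty$, and assumes $\tl-\lambda=\mathcal O(r^{-1/2})$. It does not say how large $r$ must be for the formula to be accurate. More recently, \cite{narahara} studied bootstrap error estimates in fixed dimension, and \cite{lam} proved central limit theorems for uniform subsampling from high-dimensional random designs. The bias has been bounded by \cite{liu}, with constants depending on the data and the sketch, and analyzed for least squares by \cite{niu}.

A second line uses matrix concentration. It shows that order $d_\lambda\log d_\lambda+d_\lambda/\eps$ rows, drawn by ridge leverage scores, give a loss of at most $(1+\eps)L(\hb)$ with constant probability; see \cite{hsu}, \cite{avron}, \cite{wang} and \cite{gajjar} for results of this type. These guarantees discard an exceptional event, so they do not bound the mean squared error, and they do not identify the leading constant. \cite{mourtada} obtained bounds in expectation without a logarithm of the dimension. They assume a well-specified model and work with $\|\bx_i\|^2/\lambda$, which can be far larger than $h_{ii}$. Deterministic or dependent selection can also avoid the logarithm \citep{chenprice,kacham,devvrit}, and sharp risks for volume-sampled ridge regression are known on special designs \citep{rhee}. To our knowledge, neither the worst-case risk nor the optimal subsample size was known for independent sampling.

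The aim of this paper is to determine both, with no assumption on the data. Our bounds depend on the data and the probabilities only through the condition number $\kappa$ and through $\theta=\max_ih_{ii}/(r\pi_i)$, which equals $d_\lambda/r$ under ridge leverage score sampling. First, Theorem~\ref{thm:mse} turns the formula of \cite{chenzhang} into a finite-sample statement for arbitrary $\tl$. Under ridge leverage score sampling in growing dimension, its relative error vanishes once $r/d_\lambda\to\infty$ and $r\ge(2+\eta)d_\lambda\log\kappa$ for a fixed $\eta>0$. There is no factor $\log d_\lambda$, and the constant $2$ cannot be lowered. Second, Theorems~\ref{thm:risk} and~\ref{thm:sharp} give the exact worst-case risk in the proportional regime. When this risk is small, it is $\kappa/(\kappa-1)$ times the squared coefficient of variation of the reciprocal of a shifted Poisson variable. Third, Theorems~\ref{thm:size} and~\ref{thm:lower} give the minimax subsample size over all $\{\pi_i\}$ and $\tl$, including its leading constant. When $\log\kappa$ is small compared with $\log d_\lambda$, this removes the term $d_\lambda\log d_\lambda$ from the earlier bounds, even for guarantees with constant probability. When $\kappa$ is very large, it shows what a guarantee in expectation must cost.

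The proofs regard the subsampled matrix as an operator that is block tridiagonal in the decomposition of \cite{hoeffding}. Related operator representations were used by \cite{heidary} and \cite{bandeira} to bound moments and norms of random matrices. Bounding a resolvent degree by degree is familiar from interacting particle systems \citep{landim}. What we add is an exact comparison of the first two inverse moments with those of a binomial variable, and the analysis of the ridge estimator built on it.

Section~\ref{methodology} describes the estimator and proves the upper bounds. Section~\ref{algo} states the resulting algorithm. Section~\ref{examples} constructs designs on which the bounds are attained.

\section{Methodology}\label{methodology}
\subsection{Subsampling framework}
The data are fixed, $\by\ne\mathbf0$, and $\bX$ has no zero row. Expectations refer to the sampling alone. The procedure has two steps.
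\begin{enumerate}[Step 1.]
\item Draw indices $I_1,\dots,I_r$ independently from positive probabilities $\{\pi_i\}_{i=1}^n$. Let $K_i$ count the draws of row $i$, and put $W_i=K_i/(r\pi_i)$ and $\bW=\operatorname{diag}\{W_i\}$.
\item For a nonrandom $\tl>0$, compute $\tb=(\bX^\top\bW\bX+\tl\bI)^{-1}\bX^\top\bW\by$.
\end{enumerate}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm, and $\|v\|_{\bA}^2=v^\top\bA v$. For a random vector $f$, we write $\|f\|_j=(\tE\|f\|^j)^{1/j}$. Let $\be=\by-\bX\hb$ and $L^*=L(\hb)$. The normal equation $\bX^\top\be=\lambda\hb$ gives $L^*=\be^\top\by$ and $L(\bbeta)-L^*=\|\bbeta-\hb\|_{\bA}^2$. The relative risk is
\[
R=\frac{\tE L(\tb)}{L^*}-1=\frac{\tE\|\tb-\hb\|_{\bA}^2}{L^*}.
\]
The asymptotic variance of \cite{chenzhang} is the covariance matrix of $\bA^{-1}\bX^\top(\bW-\bI)\be$, namely
\[
\bSig=\frac1r\bA^{-1}\Big(\sum_{i=1}^n\frac{e_i^2}{\pi_i}\bx_i\bx_i^\top-\lambda^2\hb\hb^\top\Big)\bA^{-1}.
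\]
Throughout, $\theta$ and $\kappa$ are any numbers satisfying
\begin{equation}\label{par}
\theta\ge\max_i\frac{h_{ii}}{r\pi_i},\qquad \kappa\ge1+\frac{\|\bX\|^2}{\lambda},
\end{equation}
and $s=1/\kappa$. We put
\begin{equation}\label{V}
V=\tr(\bA\bSig)=\frac1r\Big(\sum_{i=1}^n\frac{h_{ii}e_i^2}{\pi_i}-\lambda^2\hb^\top\bA^{-1}\hb\Big)\le\theta L^*.
\end{equation}

Our bounds are expressed through one scalar random variable,
\begin{equation}\label{T}
T=s+\delta N,\qquad N\sim\operatorname{Bin}(r,q),\qquad \delta=\theta+\frac{1-s}{r},\qquad q=\frac{1-s}{r\delta}.
\end{equation}
Note that $\delta q=(1-s)/r$ and $\delta(1-q)=\theta$, so $\tE T=1$ and $\tVar(T)=(1-s)\theta$. Define
\[
\mu_1=\tE T^{-1},\qquad\mu_2=\tE T^{-2},\qquad\Gamma=\frac{\tE(T^{-1}-1)^2}{\tE(T-1)^2}.
\]
Since $T\ge s$ is not constant, $1<\mu_1<\kappa$.

\subsection{Ridge parameter selection}
We take the target parameter $\lambda$ as given. Marking the dependence on it by a subscript, the resolvent identity yields
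\begin{equation}\label{shift}
\tb-\hb_\lambda=(\tb-\hb_{\tl})+\bb,\qquad \bb=(\lambda-\tl)\bA_{\tl}^{-1}\hb_\lambda .
\end{equation}
Thus an analysis of the case $\tl=\lambda$ covers every $\tl$. One might hope to stabilize a small subsample by taking $\tl$ much larger than $\lambda$. The next lemma rules this out if the risk is to be small for every response.

\begin{lemma}\label{lem:lambda}
Suppose that $\bX$ is block diagonal with a $1\times1$ block equal to $\sqrt\lambda$. If $R\le\eps<1$ for every $\by$, then $\tl/\lambda\le(1+\sqrt\eps)/(1-\sqrt\eps)$.
\end{lemma}
\begin{proof}
Let $t=\tl/\lambda>1$, and let $\by$ be the indicator of that row, whose weight we call $W$. Its fitted value is $v=W/(W+t)$. The loss is $(1-v)^2+v^2$, and $L^*=1/2$. Hence $R=\tE\{(t-W)/(t+W)\}^2$. The fraction is convex in $W$ and $\tE W=1$, so $R\ge\{(t-1)/(t+1)\}^2$.
\end{proof}

\subsection{Mean squared error}
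Let $\tl=\lambda$ unless stated otherwise. Define
\[
z_k=\frac{\bA^{-1/2}\bx_{I_k}}{\sqrt{r\pi_{I_k}}},\qquad \widetilde e_k=\frac{e_{I_k}}{\sqrt{r\pi_{I_k}}},\qquad \bLam=\lambda\bA^{-1},\qquad \bG=\bI-\bLam .
\]
Then $\|z_k\|^2\le\theta$, $r\,\tE z_kz_k^\top=\bG$, $\mathbf 0\preceq\bG\preceq(1-s)\bI$ and $\tr\bG=d_\lambda$. The normal equations show that $u=\bA^{1/2}(\tb-\hb)$ solves
\begin{equation}\label{Mu}
\bM u=g,\qquad \bM=\bLam+\sum_{k=1}^rz_kz_k^\top,\qquad g=\sum_{k=1}^rz_k\widetilde e_k-\lambda\bA^{-1/2}\hb .
\end{equation}
Here $g=\bA^{-1/2}\bX^\top(\bW-\bI)\be$ has mean zero and $\|g\|_2^2=V$.

Every $\mathbb R^p$-valued function $f$ of $(I_1,\dots,I_r)$ has an orthogonal Hoeffding decomposition $f=\sum_{S\subset\{1,\dots,r\}}f_S$. The term $f_S$ depends only on $(I_k)_{k\in S}$ and has mean zero in each of these variables. We call $f_m=\sum_{|S|=m}f_S$ the component of degree $m$, and set $f_{r+1}=0$. In particular, $g$ has degree one. With $(S,k)$ ranging over the pairs with $|S|=m$ and $k\notin S$, define the random vectors
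\[
B_mf_m=\big((z_k^\top f_S)_{S,k},\ (\bLam-s\bI)^{1/2}f_m\big),\qquad
D_mf_{m+1}=\big((z_k^\top f_{S\cup\{k\}})_{S,k},\ \mathbf0\big),
\]
and the tail sums
\[
\cQ_m(f)=\sum_{j=m}^r\big\{s\|f_j\|_2^2+\|B_jf_j+D_jf_{j+1}\|_2^2\big\},\qquad
\cN_m(f)=\sum_{j=m}^r\|f_j\|_2^2 .
\]
Finally, put $b_m=(1-s)(1-m/r)$, $\rho_r=s$ and $\gamma_r=1/s$. For $m=r-1,\dots,0$, let
\begin{equation}\label{rec}
c_m=\frac{\theta(m+1)}{\rho_{m+1}},\qquad
\rho_m=s+\frac{b_m}{1+c_m},\qquad
\gamma_m=\frac1{\rho_m}+\frac{\gamma_{m+1}c_m}{1+c_m}\Big(1-\frac s{\rho_m}\Big).
\end{equation}
By backward induction, $s\le\rho_m\le1$ and $1\le\gamma_m\le1/s$.

\begin{lemma}\label{lem:key}
For every $f$ and $0\le m\le r$, the following hold.
\begin{enumerate}[(i)]
\item $\tE f^\top\bM f=\cQ_0(f)$, and
\begin{equation}\label{BD}
b_m\|f_m\|_2^2\le\|B_mf_m\|_2^2\le(1-s)\|f_m\|_2^2,\qquad
\|D_mf_{m+1}\|_2^2\le\theta(m+1)\|f_{m+1}\|_2^2 .
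\end{equation}
\item $\cQ_m(f)\ge\rho_m\|f_m\|_2^2$.
\item If $\bM f$ has no component of degree above $m$, then $\cN_m(f)\le\gamma_m\cQ_m(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $I_k$, the functions $f_S+f_{S\cup\{k\}}$ with $k\notin S$ are the Hoeffding components of $f$ in the other variables. Therefore
\[
\tE(z_k^\top f)^2=\sum_{S\not\ni k}\tE\{z_k^\top(f_S+f_{S\cup\{k\}})\}^2 .
\]
Summing over $k$ and adding $\tE f^\top\bLam f=\sum_m\tE f_m^\top\bLam f_m$ gives the identity. If $k\notin S$, then $z_k$ is independent of $f_S$, and there are $r-m$ such $k$. Hence
\[
\|B_mf_m\|_2^2=\tE f_m^\top\{(1-m/r)\bG+\bLam-s\bI\}f_m=\tE f_m^\top\{(1-s)\bI-(m/r)\bG\}f_m,
\]
which proves the first part of \eqref{BD}. For the second part, each set of size $m+1$ occurs $m+1$ times as $S\cup\{k\}$, and $\|z_k\|^2\le\theta$.

We prove (ii) and (iii) by backward induction. Both are clear for $m=r$. For $m<r$, write $Y=B_mf_m+D_mf_{m+1}$, so that
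\begin{equation}\label{step}
\cQ_m=s\|f_m\|_2^2+\|Y\|_2^2+\cQ_{m+1}.
\end{equation}

(ii) By \eqref{BD} and the induction hypothesis, $\|D_mf_{m+1}\|_2^2\le c_m\cQ_{m+1}$. The triangle and Cauchy--Schwarz inequalities give
\[
b_m\|f_m\|_2^2\le\big(\|Y\|_2+\sqrt{c_m\cQ_{m+1}}\big)^2\le(1+c_m)\big(\|Y\|_2^2+\cQ_{m+1}\big).
\]
Now apply \eqref{step}.

(iii) The function $\sum_{j>m}f_j$ is orthogonal to $\bM f$. Polarizing the identity in (i), we obtain
\begin{equation}\label{orth}
\cQ_{m+1}+\tE(D_mf_{m+1})^\top Y=0 .
\end{equation}
Thus $\cQ_{m+1}\le\sqrt{c_m\cQ_{m+1}}\,\|Y\|_2$, that is, $\cQ_{m+1}\le c_m\|Y\|_2^2$. By \eqref{step},
\begin{equation}\label{decay}
\cQ_{m+1}\le\frac{c_m}{1+c_m}\big(\cQ_m-s\|f_m\|_2^2\big).
\end{equation}
Put $\zeta=\gamma_{m+1}c_m/(1+c_m)\le1/s$. The induction hypothesis, \eqref{decay} and (ii) yield
\[
\cN_m\le\|f_m\|_2^2+\gamma_{m+1}\cQ_{m+1}\le(1-s\zeta)\|f_m\|_2^2+\zeta\cQ_m
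\le\Big(\frac{1-s\zeta}{\rho_m}+\zeta\Big)\cQ_m=\gamma_m\cQ_m .\qedhere
\]
\end{proof}

The recursion \eqref{rec} can be solved in closed form, because every step above is an equality for the scalar variable $T$.

\begin{lemma}\label{lem:scalar}
We have $\rho_0=1/\mu_1$ and $\gamma_0=\mu_2/\mu_1$. Moreover, $c:=c_0$ and $\gamma:=\gamma_1$ are given by
\begin{equation}\label{cg}
c=\frac{\mu_1-1}{1-s\mu_1},\qquad \gamma=\frac{(1-s)(\mu_2-\mu_1^2)}{(\mu_1-1)(1-s\mu_1)} .
\end{equation}
Consequently, $\tE\bM^{-1}\preceq\mu_1\bI$ and $\tE\bM^{-2}\preceq\mu_2\bI$.
\end{lemma}
\begin{proof}
Write $N=\sum_k\xi_k$ with independent Bernoulli variables $\xi_k$, and let $\chi_k=(\xi_k-q)/\sqrt{q(1-q)}$. A symmetric function of the $\xi_k$ has the form
\[
f=\sum_{m=0}^rx_m\binom rm^{-1/2}\sum_{|S|=m}\prod_{k\in S}\chi_k .
\]
We repeat the computation in Lemma~\ref{lem:key}(i), with $s$ in place of $\bLam$ and $\delta\xi_k$ in place of $z_kz_k^\top$. Using $(r-m)\binom rm=(m+1)\binom r{m+1}$, $\delta q=(1-s)/r$ and $\delta(1-q)=\theta$, we get
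\[
\tE Tf^2=\sum_{m=0}^r(sx_m^2+y_m^2),\qquad y_m=\sqrt{b_m}\,x_m+\sqrt{\theta(m+1)}\,x_{m+1},\qquad x_{r+1}=0 .
\]
Let $\cQ_m=\sum_{j\ge m}(sx_j^2+y_j^2)$ and $\cN_m=\sum_{j\ge m}x_j^2$, and take $f=1/T$. Then $x_m$ is a positive multiple of an average of $m$th forward differences of $j\mapsto1/(s+\delta j)$. These all have sign $(-1)^m$, so $x_m\ne0$.

We claim that $\cQ_m=\rho_mx_m^2$ and $\cN_m=\gamma_m\cQ_m$. This is clear for $m=r$. Suppose it holds for $m+1$. Since $Tf$ is constant, \eqref{orth} holds and reads $\rho_{m+1}x_{m+1}^2+\sqrt{\theta(m+1)}\,x_{m+1}y_m=0$. It follows that
\[
\sqrt{\theta(m+1)}\,x_{m+1}=-c_my_m,\qquad \cQ_{m+1}=c_my_m^2,\qquad\sqrt{b_m}\,x_m=(1+c_m)y_m .
\]
Hence $\cQ_m=sx_m^2+(1+c_m)y_m^2=\rho_mx_m^2$, and \eqref{decay} is an equality. The last display in the proof of Lemma~\ref{lem:key} is then a chain of equalities, which proves the claim.

At $m=0$ we have $x_0=\cQ_0=\mu_1$ and $\cN_0=\mu_2$. This gives $\rho_0$ and $\gamma_0$, and solving \eqref{rec} at $m=0$ gives \eqref{cg}. Finally, take $f=\bM^{-1}v$ for a fixed unit vector $v$. Lemma~\ref{lem:key} gives $\cQ_0=v^\top f_0\le\sqrt{\mu_1\cQ_0}$. Therefore $\tE v^\top\bM^{-1}v=\cQ_0\le\mu_1$ and $\tE v^\top\bM^{-2}v=\cN_0\le\gamma_0\mu_1=\mu_2$.
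\end{proof}

We can now state the finite-sample counterpart of Theorem~1 of \cite{chenzhang}.

\begin{theorem}\label{thm:mse}
Let $\Delta=(1+\theta)^2\Gamma-1+2\theta$. For all data, all positive probabilities and all $r\ge1$, the following hold.
\begin{enumerate}
\item If $\tl=\lambda$, then
\begin{gather}
(1+\theta)^{-2}V\le\tE\|\tb-\hb\|_{\bA}^2\le(1+\theta)^2\,\Gamma V,\label{two}\\
\tE\big\|\tb-\hb-\bA^{-1}\bX^\top(\bW-\bI)\be\big\|_{\bA}^2\le\Delta V.\label{lin}
\end{gather}
\item For arbitrary $\tl>0$, evaluate $\bA,\bSig,V,\theta,\kappa$ and $\Delta$ at $\tl$, and let $\bb$ be as in \eqref{shift}. Then $\operatorname{MSE}(\tb)=\tE(\tb-\hb_\lambda)(\tb-\hb_\lambda)^\top$ satisfies
\[
\big\|\bA^{1/2}\{\operatorname{MSE}(\tb)-\bSig-\bb\bb^\top\}\bA^{1/2}\big\|_*\le(2\sqrt\Delta+\Delta)\,\big(V+\|\bb\|_{\bA}^2\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:key} to $u$. Put $w=D_0u_1$. By \eqref{BD}, $B_0^*B_0=(1-s)\bI$, where $B_0^*$ is the adjoint of $B_0$. Since $\bM u=g$ is orthogonal to constants, $su_0+B_0^*(B_0u_0+w)=0$. Therefore
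\begin{equation}\label{u0}
u_0=-B_0^*w,\qquad\|u_0\|^2\le(1-s)\|w\|_2^2,\qquad\|w\|_2^2\le c\,\cQ_1(u),\qquad\cN_1(u)\le\gamma\cQ_1(u),
\end{equation}
where the last two bounds come from Lemma~\ref{lem:key}. Also,
\[
\cQ_1(u)\le\cQ_0(u)=\tE g^\top u_1\le\{V\cQ_1(u)/\rho_1\}^{1/2},
\]
so $\cQ_1(u)\le V/\rho_1=cV/\theta$. By \eqref{u0} and \eqref{cg},
\[
\|u\|_2^2\le\frac{c\{\gamma+(1-s)c\}}{\theta}V=\frac{(1-s)(\mu_2-2\mu_1+1)}{\theta(1-s\mu_1)^2}V=(1+sc)^2\,\Gamma V .
\]
Since $sc=s\theta/\rho_1\le\theta$, the upper bound in \eqref{two} follows.

Next, $g$ has degree one, so \eqref{BD} gives $\tE g^\top\bM g=\|D_0g\|_2^2+sV+\|B_1g\|_2^2\le(1+\theta)V$. By the Cauchy--Schwarz inequality, $V^2\le(\tE g^\top\bM g)(\tE g^\top\bM^{-1}g)$. Hence $\tE g^\top u\ge V/(1+\theta)$, which implies the lower bound in \eqref{two}. It also implies
\[
\|u-g\|_2^2\le\Big\{(1+\theta)^2\Gamma+1-\frac2{1+\theta}\Big\}V\le\Delta V,
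\]
which is \eqref{lin}.

For the second result, \eqref{shift} gives $\bA^{1/2}(\tb-\hb_\lambda)=f+(u-g)$, where $f=g+\bA^{1/2}\bb$. We have $\tE ff^\top=\bA^{1/2}(\bSig+\bb\bb^\top)\bA^{1/2}$ and $\|f\|_2^2=V+\|\bb\|_{\bA}^2$. The remaining terms of the second moment have trace norm at most $2\|f\|_2\|u-g\|_2+\|u-g\|_2^2$, and \eqref{lin} applies.
\end{proof}

To see when $\Delta$ is small, put $J(\tau)=1-\tau-\tau\log(1/\tau)$, which tends to $1$ as $\tau\to0$.

\begin{lemma}\label{lem:gamma}
If $0<\tau\le1/4$ and $\delta\le1$, then
$\Gamma\le1+14\delta/\tau^2+2\kappa^2\theta^{-1}e^{-J(\tau)/\delta}$.
\end{lemma}
\begin{proof}
The identity $T^{-2}=1-2(T-1)+(T-1)^2(2T+1)T^{-2}$ gives
\[
(\Gamma-1)\tVar(T)=-2\tE(T-1)^3+\tE\{(T-1)^4(2T+1)T^{-2}\}.
\]
The binomial moments satisfy $|\tE(T-1)^3|\le\delta\tVar(T)$ and $\tE(T-1)^4\le\{\delta^2+3\tVar(T)\}\tVar(T)\le4\delta\tVar(T)$. On $\{T\ge\tau\}$ we have $(2T+1)T^{-2}\le3/\tau^2$. On $\{T<\tau\}$ the last integrand is at most $\kappa^2$. This event is empty unless $s<\tau$, in which case $\tVar(T)\ge\theta/2$. Finally, for $t>0$,
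\[
\tE e^{-tT}\le\exp\{-ts-(1-s)(1-e^{-t\delta})/\delta\}\le\exp\{-(1-e^{-t\delta})/\delta\}.
\]
Markov's inequality with $t=\delta^{-1}\log(1/\tau)$ gives $\tP(T<\tau)\le e^{-J(\tau)/\delta}$.
\end{proof}

Suppose that the data and probabilities are fixed and $\tl-\lambda=\mathcal O(r^{-1/2})$. Then $\Delta=\mathcal O(r^{-1})$, and Theorem~\ref{thm:mse} recovers the asymptotic mean squared error of \cite{chenzhang} with an error $\mathcal O(r^{-3/2})$. The theorem also allows the data to change with $r$. Lemma~\ref{lem:gamma} shows that $\Delta\to0$ whenever
\begin{equation}\label{cond}
\theta\to0,\qquad r\theta\to\infty,\qquad\limsup\theta\log\kappa<1/2 .
\end{equation}
The middle condition holds if $d_\lambda\to\infty$, since $r\theta\ge d_\lambda$. Under \eqref{cond}, the matrix $\bM$ need not be close to $\bI$ in spectral norm.

When $\theta$ is not small, the linear approximation can fail, but the risk still has a sharp bound. Define
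\begin{equation}\label{Psi}
\psi(a;\mu_1,\mu_2)=\frac{a\{(1-s)(\mu_2-\mu_1^2)+(1-a)(\mu_1-1)^2\}}{\{1-s\mu_1+a(\mu_1-1)\}^2},\qquad
\Psi=\max_{s\le a\le1}\psi(a;\mu_1,\mu_2).
\end{equation}

\begin{theorem}\label{thm:risk}
Let $\tl=\lambda$, and suppose that $\theta\le1$ or $\kappa\ge2$. Then $R\le\Psi$ for all data and probabilities satisfying \eqref{par}. If $\mu_1-1\le(1-s\mu_1)/3$, then
\[
\Psi=\frac{\kappa}{\kappa-1}\cdot\frac{\tVar(T^{-1})}{(\tE T^{-1})^2}.
\]
\end{theorem}
\begin{proof}
Write $\cQ_1=\cQ_1(u)$ and $F=\cQ_0(u)-\cQ_1$. By the definition of $\cQ_0$ and by \eqref{u0},
\[
F=\sum_k\tE\{z_k^\top(u_0+u_{\{k\}})\}^2+u_0^\top\bLam u_0=\|w\|_2^2-\|u_0\|^2 .
\]
Since $\tE(u\mid I_k)=u_0+u_{\{k\}}$ and $\sum_k\tE\widetilde e_k^{\,2}+\lambda\|\hb\|^2=L^*$, the Cauchy--Schwarz inequality gives
\[
F+\cQ_1=\tE g^\top u=\sum_k\tE\,\widetilde e_kz_k^\top(u_0+u_{\{k\}})-\lambda\hb^\top\bA^{-1/2}u_0\le\sqrt{L^*F}.
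\]
If $\cQ_1=0$, then $u=0$ by \eqref{u0}. Otherwise put $x=F/\cQ_1$, so that $\cQ_1\le L^*x/(1+x)^2$. From \eqref{u0} we have $0\le x\le c$, $\|u_0\|^2\le(c-x)\cQ_1$ and $\|u_0\|^2\le(\kappa-1)F$. Consequently,
\[
R\le\frac{x\,[\gamma+\min\{c-x,(\kappa-1)x\}]}{(1+x)^2}.
\]
On $[0,sc]$ the minimum equals $(\kappa-1)x$, and the derivative of the right side has the sign of $2(\kappa-1)x+\gamma(1-x)$. This is nonnegative if $\theta\le1$, because $x\le sc\le\theta$. It is also nonnegative if $\kappa\ge2$, because $\gamma\le\kappa$. Hence
\[
R\le\max_{sc\le x\le c}\frac{x(\gamma+c-x)}{(1+x)^2}.
\]
Substituting $x=ac$ and \eqref{cg} turns the fraction into $\psi(a;\mu_1,\mu_2)$. The fraction increases up to $x=(\gamma+c)/(\gamma+c+2)\ge1/3$. So if $c\le1/3$, the maximum is at $a=1$, which gives the last claim.
\end{proof}

\subsection{Optimal subsampling}
The factor $\kappa^2$ in Lemma~\ref{lem:gamma} can be replaced by $\kappa d_\lambda$ in the bound on $R$, which helps when the condition number exceeds the effective dimension. The tail estimate below uses the intrinsic dimension argument of \cite{minsker} and \citet[Chapter~7]{tropp15}.

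\begin{lemma}\label{lem:dim}
If $\tl=\lambda$, $0<\tau\le1/4$ and $\theta\le\tau/2$, then
$R\le\theta(1+4\sqrt\theta/\tau)^2+2\kappa d_\lambda e^{-J(\tau)/\theta}$.
\end{lemma}
\begin{proof}
Independent random symmetric matrices satisfy $\tE\tr\exp(\sum_k\mathbf Z_k)\le\tr\exp(\sum_k\log\tE e^{\mathbf Z_k})$ \citep[Lemma~3.4]{tropp12}. Let $t=\theta^{-1}\log(1/\tau)$, and apply this to the summands $t\bG$ and $-tz_kz_k^\top$. By convexity, $\tE e^{-tz_kz_k^\top}\preceq\bI-(1-\tau)\bG/(r\theta)$. Hence
\[
\tE\tr e^{t(\bI-\bM)}\le\tr e^{\varphi\bG},\qquad\varphi=t-(1-\tau)/\theta\ge0 .
\]
The function $\phi(x)=e^x-1-x$ is nonnegative, and $\phi(x)\ge e^x/2$ for $x\ge2$. As $\tE\bM=\bI$, we have $\tE\tr\phi\{t(\bI-\bM)\}\le\tr(e^{\varphi\bG}-\bI)\le d_\lambda e^\varphi$. Since $t(1-\tau)\ge2$, Markov's inequality gives
\begin{equation}\label{tail}
\tP\{\lambda_{\min}(\bM)<\tau\}\le2d_\lambda e^{\varphi-t(1-\tau)}=2d_\lambda e^{-J(\tau)/\theta}.
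\end{equation}

Let $\mathcal B=\{\lambda_{\min}(\bM)<\tau/2\}$. The quantity $u^\top\bM u$ is the decrease of the subsample objective from $\hb$ to $\tb$, so
\[
\|u\|^2\le\kappa u^\top\bM u\le\kappa\sum_k\big(\widetilde e_k^{\,2}+\lambda\|\hb\|^2/r\big).
\]
Replacing $I_k$ by an independent copy raises $\lambda_{\min}(\bM)$ by at most $\theta\le\tau/2$. Thus $\mathcal B$ is contained in an event that is independent of $I_k$ and has the probability in \eqref{tail}. Applying this to each summand gives $\tE\|u\|^21_{\mathcal B}\le2\kappa d_\lambda e^{-J(\tau)/\theta}L^*$.

Outside $\mathcal B$ we have $\|u-g\|\le(2/\tau)\|(\bM-\bI)g\|$. Write $\bM-\bI=\sum_k\bY_k$ and $g=\sum_kg_{\{k\}}$, where $\bY_k=z_kz_k^\top-\bG/r$. Then $\|\bY_k\|\le\theta$ and $r\tE\bY_k^2\preceq\theta\bI$. Expanding the square,
\begin{multline*}
\|(\bM-\bI)g\|_2^2=r\|\bY_1g_{\{1\}}\|_2^2\\
+r(r-1)\big\{\|\bY_1g_{\{2\}}\|_2^2+\tE(\bY_1g_{\{2\}})^\top\bY_2g_{\{1\}}+\|\tE\bY_1g_{\{1\}}\|^2\big\}.
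\end{multline*}
The first term is at most $\theta^2V$. By independence and the Cauchy--Schwarz inequality, each term in braces is at most $\theta V/r^2$. The total is at most $4\theta V$, so $\tE\|u\|^21_{\mathcal B^c}\le(1+4\sqrt\theta/\tau)^2V$. The lemma now follows from \eqref{V}.
\end{proof}

Let $\mathcal X(d,\kappa)$ be the class of designs, of any size, with $d_\lambda\le d$ and $1+\|\bX\|^2/\lambda\le\kappa$. Define
\[
\ell=\log\kappa+\log\min(\kappa,d),\qquad r_0=d\max\{1/\eps,\ \ell\}.
\]

\begin{theorem}\label{thm:size}
For each $\eta\in(0,1)$ there are $\eps_0>0$ and $d_0$, depending only on $\eta$, with the following property. If $\eps\le\eps_0$, $d\ge d_0$, $\kappa\ge2$ and $r\ge(1+\eta)r_0$, then the choice $\pi_i=h_{ii}/d_\lambda$, $\tl=\lambda$ gives $R\le\eps$ for every $\bX\in\mathcal X(d,\kappa)$ and every $\by$.
\end{theorem}
\begin{proof}
Take $\theta=d/r$. Then $\theta\le\eps/(1+\eta)$, $\ell\le1/\{(1+\eta)\theta\}$ and $\theta\le\delta\le\theta(d+1)/d$. Choose $\tau\le1/4$ and $d_0\ge1$ such that $J(\tau)d_0/(d_0+1)\ge(1+\eta/2)/(1+\eta)$. It follows that
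\[
e^{\ell-J(\tau)/\theta}\le e^{\ell-J(\tau)/\delta}\le e^{-\eta/(4\theta)} .
\]
If $\kappa\le d$, then $e^\ell=\kappa^2$. In this case \eqref{V}, \eqref{two} and Lemma~\ref{lem:gamma} give
\[
R\le(1+\theta)^2\{\theta+28\theta^2/\tau^2+2e^{-\eta/(4\theta)}\}.
\]
If $\kappa>d$, then $e^\ell=\kappa d$, and Lemma~\ref{lem:dim} gives $R\le\theta(1+4\sqrt\theta/\tau)^2+2e^{-\eta/(4\theta)}$. For small $\eps_0$, both bounds are at most $(1+\eta)\theta\le\eps$.
\end{proof}

Theorem~\ref{thm:lower} below shows that $r_0$ cannot be reduced by changing the probabilities or $\tl$.

\section{Algorithm}\label{algo}
Ridge leverage scores protect against the worst response. \cite{chenzhang} instead minimize an asymptotic criterion averaged over responses, using $\tE_{\by}e_i^2=\sigma^2(1-h_{ii})$. This identity holds if the errors have mean zero and covariance $\sigma^2\bI$, and $\bbeta$ is independent of them with mean zero and covariance $(\sigma^2/\lambda)\bI$. Indeed, with $\mathbf H=\bX\bA^{-1}\bX^\top$, we then have $\tE_{\by}\by\by^\top=\sigma^2(\bI-\mathbf H)^{-1}$ and $\be=(\bI-\mathbf H)\by$. Theorem~\ref{thm:mse} lets us carry out such an optimization for the actual excess loss, once the probabilities are given a floor.

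\begin{algorithm}\label{alg}
Ridge Subsampling with a Leverage Floor
\begin{enumerate}[Step 1.]
\item Fix $\theta\ge d_\lambda/r$. Set $\pi_i=\max\{h_{ii}/(r\theta),\ \nu\sqrt{h_{ii}(1-h_{ii})}\}$, with $\nu>0$ chosen to make the sum one.
\item Draw $r$ rows independently with these probabilities, and return $\tb$ with $\tl=\lambda$.
\end{enumerate}
\end{algorithm}

\begin{corollary}
Under the model above, the value of $\tE_{\by}\tE\{L(\tb)-L^*\}$ for Algorithm~\ref{alg} is at most $(1+\theta)^4\Gamma$ times its minimum over all probabilities satisfying \eqref{par}, with $\tl=\lambda$. In addition, if $\theta\le1$, then $R\le\Psi$ for every individual response.
\end{corollary}
\begin{proof}
By \eqref{V}, $\tE_{\by}V$ equals $\sigma^2r^{-1}\sum_ih_{ii}(1-h_{ii})/\pi_i$ minus a term free of $\{\pi_i\}$. This function is convex. The probabilities in Step~1 satisfy the Karush--Kuhn--Tucker conditions for minimizing it subject to $\pi_i\ge h_{ii}/(r\theta)$ and $\sum_i\pi_i=1$. Now use the two sides of \eqref{two}, and Theorem~\ref{thm:risk}.
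\end{proof}

The factor $(1+\theta)^4\Gamma$ tends to one under \eqref{cond}. For $\theta=d_\lambda/r$, the algorithm is ridge leverage score sampling. Exact scores are not needed for Theorems~\ref{thm:mse} and~\ref{thm:risk}: any probabilities with $\pi_i\ge h_{ii}/(Cd_\lambda)$ satisfy \eqref{par} with $\theta=Cd_\lambda/r$. The two theorems also cover the rule $\pi_i\propto\|\bx_i\|$ of \cite{chenzhang}, with the corresponding value of $\theta$.

\section{Worst-case examples}\label{examples}
Throughout this section, $\alpha=1/(\kappa-1)$, so that $1+\alpha=1/(1-s)$. We describe estimators by their fitted values $v=\bX\bbeta$.

First we show that Theorems~\ref{thm:mse} and~\ref{thm:risk} are sharp. For fixed $\theta$ and $\kappa$, the variable $T$ converges in distribution as $r\to\infty$ to
\[
T_\infty=s+\theta N_\infty,\qquad N_\infty\sim\operatorname{Poisson}\{(1-s)/\theta\}.
\]
Define $\Psi_\infty$ and $\Gamma_\infty$ from $T_\infty$ as $\Psi$ and $\Gamma$ were defined from $T$. Since $T^{-1}\le\kappa$, we have $\Psi\to\Psi_\infty$ and $\Gamma\to\Gamma_\infty$.

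\begin{theorem}\label{thm:sharp}
Fix $\theta>0$ and $\kappa>1$ with $\theta\le1$ or $\kappa\ge2$, and let $\tl=\lambda$. As $r\to\infty$, the supremum of $R$ over all data and probabilities satisfying \eqref{par} converges to $\Psi_\infty$. The limit is the same if only ridge leverage score sampling is allowed. Moreover, under that sampling there are data satisfying \eqref{par} for which
\begin{equation}\label{Glow}
\frac{\tE\|\tb-\hb\|_{\bA}^2}{V}\to\Gamma_\infty\ge\frac{1-s}{\theta}\,\kappa^2e^{-(1-s)/\theta}.
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:risk} gives the upper bound on the supremum. For the lower bound, fix $a\in[s,1)$, and put $\omega=(a-s)/(1-a)$ and $n=\lfloor r\theta/(1-s)\rfloor$. Let $\by=\one$, and let $\bX$ be the $n\times n$ positive definite matrix with
\[
\lambda\bX^{-2}=\alpha\bI+\frac{\omega}{(1-s)n}\one\one^\top .
\]
The scores $h_{ii}$ are equal and at most $1-s$. Hence ridge leverage score sampling is uniform, and \eqref{par} holds. Up to a constant factor, the subsample objective is
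\[
\frac1n\sum_i\{(1-s)W_i(1-v_i)^2+sv_i^2\}+\omega\bar v^2,\qquad\bar v=\frac1n\sum_iv_i .
\]
Put $T_i=s+(1-s)W_i$ and $\widehat\mu_j=n^{-1}\sum_iT_i^{-j}$. The first order conditions are $T_i(1-v_i)=s+\omega\bar v$. Their solution is
\[
1-v_i=\frac{C}{T_i},\qquad C=\frac{s+\omega}{1+\omega\widehat\mu_1}=\frac{a(1-s)}{1-s\widehat\mu_1+a(\widehat\mu_1-1)} .
\]
Setting every $W_i=1$ shows that $e_i=a$ and $L^*=na$. Therefore
\[
\frac{\|\tb-\hb\|_{\bA}^2}{L^*}=\frac{C^2(\widehat\mu_2-\widehat\mu_1^2)+(1+\omega)(C\widehat\mu_1-a)^2}{(1-s)a}=\psi(a;\widehat\mu_1,\widehat\mu_2).
\]
The $T_i$ are exchangeable, and $(T_1,T_2)$ converges in distribution to two independent copies of $T_\infty$. As $T_i^{-1}\le\kappa$, Chebyshev's inequality gives $\widehat\mu_j\to\tE T_\infty^{-j}$ in probability. The denominator of $C$ is at least $1-a$, so bounded convergence gives $R\to\psi(a;\tE T_\infty^{-1},\tE T_\infty^{-2})$. The supremum of this limit over $a\in[s,1)$ is $\Psi_\infty$, by continuity.

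For $a=s$, the design is a multiple of the identity. The error in the $i$th fitted value is $s(1-T_i^{-1})$, and its linear approximation is $s(T_i-1)$. The ratio in \eqref{Glow} is thus $\tE(T_1^{-1}-1)^2/\tVar(T_1)$, which tends to $\Gamma_\infty$. The event $N_\infty=0$ alone gives the stated lower bound.
\end{proof}

If $\theta\log\kappa\ge1/2$, then \eqref{Glow} gives $\Gamma_\infty\ge(1-s)/\theta$, which diverges as $\theta\to0$. So the constant $1/2$ in \eqref{cond} is best possible.

Next we allow arbitrary probabilities and ridge parameters. The difficulty comes partly from rows that are never drawn. For least squares, such events are known to prevent bounds in expectation under independent sampling \citep{derezinski}. With a ridge penalty their cost is finite, and the second design below determines its order.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there are $\eps_0>0$ and $d_0$, depending only on $\eta$, with the following property. If $\eps\le\eps_0$, $d\ge d_0$ and $\kappa\ge2$, then there is a design $\bX\in\mathcal X(d,\kappa)$ such that, for every $r\le(1-\eta)r_0$, all probabilities $\{\pi_i\}$ and every $\tl>0$, some response has $R>\eps$.
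\end{theorem}
\begin{proof}
Take $\eps_0\le1/25$ and $d_0\ge3$. Each of the two designs below is given an additional diagonal block $\sqrt\lambda$. This adds $1/2$ to $d_\lambda$ and respects the bound $\kappa\ge2$. Suppose that $R\le\eps$ for all responses. We show that $r>(1-\eta)r_0$. By Lemma~\ref{lem:lambda},
\[
t:=\tl/\lambda\le t_0:=(1+\sqrt\eps)/(1-\sqrt\eps)\le3/2 .
\]
Write $P_i=\tP(K_i=0)=(1-\pi_i)^r$. A response supported on one diagonal block gives zero estimates on all the others.

\emph{Case 1: $1/\eps\ge\ell$.} Take $m=\lfloor(d-1/2)/(1-s)\rfloor\ge2$ blocks, each consisting of two rows equal to $\sqrt{\lambda/(2\alpha)}$ in a single column. Each block contributes $1-s$ to $d_\lambda$, so $\bX\in\mathcal X(d,\kappa)$. Some block, with rows $1$ and $2$ say, has $\pi_1+\pi_2\le1/m$. Its subsample objective is $W_1(y_1-v)^2+W_2(y_2-v)^2+2t\alpha v^2$.

For $(y_1,y_2)=(1,0)$, missing row $1$ gives $v=0$ and a relative excess loss of $1/(1+2\alpha)\ge1/3$. Hence $e^{-2r\pi_1}\le P_1\le3\eps$, so $r\pi_1\ge1$. Likewise $r\pi_2\ge1$. The fourth central moment of a binomial variable now gives $\|W_i-1\|_4\le\sqrt{2/(r\pi_i)}$ for $i=1,2$.

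For $(y_1,y_2)=(1,-1)$, we have $v=(W_1-W_2)/(W_1+W_2+2t\alpha)$ and $R=(1+\alpha)\tE v^2$. Put
\[
\varsigma^2=\tE(W_1-W_2)^2=\frac1{r\pi_1}+\frac1{r\pi_2}\ge\frac{4m}r .
\]
We have $\|W_1-W_2\|_4\|W_1+W_2-2\|_4\le4\varsigma^2$. By the Cauchy--Schwarz inequality,
\[
\varsigma^2=\tE\{v(W_1-W_2)(W_1+W_2+2t\alpha)\}\le\|v\|_2\{2(1+t\alpha)\varsigma+4\varsigma^2\}.
\]
It follows that $\eps\ge(1-s)\varsigma^2/(2t_0+4\varsigma)^2$. Since $1-s\ge1/2$, this forces $\varsigma=\mathcal O(\sqrt\eps)$ for small $\eps$, and then $(1-s)\varsigma^2\le4\eps\{1+\mathcal O(\sqrt\eps)\}$, with absolute constants. Therefore
\[
r\ge\frac{4m}{\varsigma^2}\ge\frac{d-3/2}{\eps}\{1-\mathcal O(\sqrt\eps)\},
\]
which exceeds $(1-\eta)r_0$ for suitable $\eps_0$ and $d_0$.

\emph{Case 2: $\ell>1/\eps$.} Let $m=\lfloor d-1/2\rfloor$. Take the $m\times m$ positive definite block $\bX_0$ with $\lambda\bX_0^{-2}=\alpha(\bI+\one\one^\top)$. Again $\bX\in\mathcal X(d,\kappa)$. The subsample objective is
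\[
\sum_{i\le m}W_i(y_i-v_i)^2+t\alpha\Big\{\sum_{i\le m}v_i^2+\Big(\sum_{i\le m}v_i\Big)^2\Big\}.
\]
If $\by$ is the indicator of row $i$, then $L^*\le2\alpha/(1+2\alpha)$, while missing that row gives a loss of $1$. Hence $P_i\le2\alpha\eps$.

Now let $\by=\one$ on this block. The first order conditions give
\[
1-v_i=\frac{t\alpha}{W_i+t\alpha}\cdot\frac{m+1}{1+U},\qquad U=\sum_{j\le m}\frac{t\alpha}{W_j+t\alpha}.
\]
Setting $t=1$ and every $W_j=1$ shows that $L^*=(m+1)ms/(1+ms)$. We have $\tE(1_{\{K_j\ge1\}}/K_j)\le2\tE(K_j+1)^{-1}\le2/(r\pi_j)$ and $\alpha\le2s$. Thus
\[
\tE U\le\sum_{j\le m}(P_j+2t\alpha)\le4\alpha m\le8ms .
\]
Conditioning on $K_i=0$ makes each other count stochastically larger, so $\tE(U\mid K_i=0)\le1+8ms$. Each missed row contributes $(m+1)^2/(1+U)^2$ to $L(\tb)$. By Jensen's inequality,
\[
2\ge\frac{\tE L(\tb)}{L^*}\ge\frac{(m+1)(1+ms)}{ms(2+8ms)^2}\sum_{i\le m}P_i\ge\frac{1}{64s(1+ms)}\sum_{i\le m}P_i .
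\]
By convexity, $\sum_{i\le m}P_i\ge m(1-1/m)^r\ge me^{-r/(m-1)}$. Also $m/\{s(1+ms)\}\ge\kappa\min(\kappa,m)/2$. Hence $e^{r/(m-1)}\ge\kappa\min(\kappa,m)/256$. Since $m\ge d/2$ and $\ell>1/\eps$, we conclude that
\[
r\ge(d-5/2)(\ell-\log512)>(1-\eta)r_0
\]
for suitable $\eps_0$ and $d_0$.
\end{proof}

Theorems~\ref{thm:size} and~\ref{thm:lower} together show that the minimax subsample size is $(1+o(1))r_0$ as $\eps\to0$ and $d\to\infty$, uniformly in $\kappa\ge2$.

\end{document}
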